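# When Latent Variables Are as Good as Observed: Equivalence of DAGs That Share a Module, for Positive Faithful Distributions

Claude

*Autonomous unpublished manuscript*

Let $G$ be a directed acyclic graph (DAG) whose vertices are divided into observed variables **O**, latent variables **L** and selection variables **S**. Say that $G$ **generates** a distribution over **O** if that distribution arises in the selected subpopulation under some choice of conditional distributions for $G$. Say that the distribution is **faithful** to $G$ if it has no conditional independence relations beyond those that $G$ entails. Two DAGs that entail the same relations are **conditional independence equivalent**. Spirtes and Richardson (1997) gave a polynomial time test for this, extending the test of Verma and Pearl (1990) for fully observed DAGs (see also Ali et al. 2009). Their test marks the limit of all methods that consult only conditional independence, and the limit can be severe: one latent variable can erase every such relation in a graph.

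How much of this loss remains when the whole observed distribution may be used? We answer this for latent variables whose surroundings are known. Their parents, their children and their children's parents are given, and the children have no other latent parents and do not cause selection. The rest of the graph is unknown, including the causal order and any further latent and selection variables. We show that, for faithful distributions with positive densities, the identifiable features of the graph are exactly those that would be identifiable if these latent variables were measured. The resulting equivalence relation can be tested in polynomial time.

Definitions and the main sets of variables are in boldface. Selection variables are binary and childless, and the sample consists of the units with $\mathbf S=1$. Every other variable has a standard Borel state space with a σ-finite reference measure, so it may be discrete or continuous. A **parametrization** gives each vertex $v$ a conditional density $f_v$ given its parents, with $P(\mathbf S=1)>0$. A density is **positive** if it is positive almost everywhere.

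Two DAGs with the same **O** are **confusable** if, for some choice of state spaces, one positive density over **O** is generated by both and faithful to both. This is a version of the weak faithful indistinguishability of Spirtes et al. (1993). Faithfulness is required only of the observed variables, and the latent state spaces may differ between the two DAGs.

For an example, suppose that there are $k$ stages, each with a treatment $X_i$ and a response $Y_i$. The parents of $Y_i$ are $X_i$ and a latent trait $U$ common to all stages. The parents of $X_i$ are all the treatments and responses of earlier stages. The order of the stages is unknown. If stage $j$ precedes stage $i$, then $Y_j$ is an ancestor of $Y_i$, and $X_j\to Y_j\leftarrow U\to Y_i$ is an inducing path (see the Appendix). All other pairs are adjacent or share the parent $U$. So none of these $k!$ DAGs entails any conditional independence among the observed variables, and all of them are conditional independence equivalent. We will see that no two are confusable.

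Constraints other than conditional independence were found by Robins (1986) and Verma and Pearl (1990), in graphs much like the case $k=2$. Their general theory is due to Tian and Pearl (2002) and Richardson et al. (2023). Evans (2018) proved that, for discrete observed variables without selection, it captures every equality constraint. Ansanelli et al. (2025) and Carey et al. (2025) give partial rules for deciding whether two DAGs generate the same set of distributions. But two different sets may overlap. To select a DAG by these constraints, as in Shpitser et al. (2009), one strengthens faithfulness by assuming that none of them holds by accident. We make no such assumption, and prove instead that the relevant overlaps contain no positive faithful density.

Lemma 1 below is essentially Tian and Pearl's formula, which presupposes the causal order. Lemma 2 draws on the idea of partial likelihood (Cox 1975), and resembles a uniqueness argument of Csiszár et al. (1990). The main new steps are Lemma 3, a converse to Lemma 1, and Lemma 5.

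## Modules

Let $\mathbf R\subseteq\mathbf O$ and $\mathbf U\subseteq\mathbf L$. The set $\mathbf K=\mathbf R\cup\mathbf U$ is a **module** of $G$ if:

(M1) every child of a member of **U** is in **K**;

(M2) every latent parent of a member of **K** is in **U**;

(M3) no member of **K** is an ancestor of **S**.

Two DAGs with the same **O** **share** **K** if it is a module of both and each of its members has the same parents in both. Nothing else need be common. In particular, directed paths may leave **K** and re-enter it in different ways in the two DAGs. In the example, the module is $\{U,Y_1,\dots,Y_k\}$.

**Theorem 1:** If $G_1$ and $G_2$ share the module $\mathbf K=\mathbf R\cup\mathbf U$, the following are equivalent:

(i) $G_1$ and $G_2$ are conditional independence equivalent when **U** is counted as observed;

(ii) they are conditional independence equivalent over **O**, and have the same ancestor relations among the members of **R**;

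(iii) some DAG that shares **K** with them is confusable with each.

In particular, confusable DAGs satisfy (i). If neither DAG has selection variables or latent variables outside **U**, then (i) is also equivalent to their being confusable, and to their generating the same observed distributions.

Call a feature of DAGs **identifiable given K** if any two confusable DAGs that share **K** agree on it. By Theorem 1, a feature is identifiable given **K** if and only if it is constant on the classes of (i). The "if" half holds for all state spaces, and the "only if" half uses Gaussian variables. Lemma 6 shows that measuring **U** would make no further feature identifiable. In the example, (ii) fails for any two orders of the stages, so the whole order is identifiable.

Condition (i) is tested by running the algorithm of Spirtes and Richardson with $\mathbf O\cup\mathbf U$ as the observed set. This takes time $O(n^3|\mathbf O\cup\mathbf U|^2)$ for DAGs with at most $n$ vertices. Any two DAGs with the same **O** have a largest shared module, possibly empty. To find it, start with the common vertices that have the same type and parents in both and satisfy (M3) in both. Then delete violators of (M1) or (M2) until none remains. With the empty module, the test is theirs.

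The ancestor relations in (ii) can be computed directly from the distribution. An **input** of $r\in\mathbf R$ is an observed vertex that is a parent of $r$, or that has a directed path to $r$ with all interior vertices in **U**. An order $\sigma=(r_1,\dots,r_k)$ of **R** is **admissible** if every input of $r_i$ that lies in **R** precedes $r_i$. It **agrees** with $G$ if no $r_i$ is an ancestor of an earlier $r_j$; such an order is admissible. For admissible $\sigma$, let $B_i$ consist of $r_1,\dots,r_{i-1}$ and the inputs of $r_1,\dots,r_i$. With $H$ denoting conditional entropy, put

$$\psi(\sigma)=\sum_{i=1}^k H(r_i\mid B_i).$$

**Theorem 2:** Let **K** be a module of $G$, and let $p$ be a positive density generated by and faithful to $G$, for which the entropies above are finite. An admissible order maximizes $\psi$ if and only if it agrees with $G$.

Thus $r$ is a proper ancestor of $r'$ exactly when it precedes $r'$ in every maximizer. Only **R** and its inputs have to be known. Each term of $\psi$ depends on one vertex and the set of its predecessors, so at most $k2^{k-1}$ entropies are needed, however large the rest of the graph is.

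When there are no other hidden variables, the class can be learned without fitting any latent variable model. Let $\mathbf T=\mathbf O\setminus\mathbf R$. For finite observed state spaces and $N$ independent observations, put

$$\mathrm{Score}(G')=\sum_{t\in\mathbf T}\Big(N\,\widehat H\big(t\mid \mathrm{Pa}_{G'}(t)\big)+\tfrac12\,d_{G'}(t)\log N\Big).$$

Here $\widehat H$ is empirical entropy, $\mathrm{Pa}$ denotes parents, and $d_{G'}(t)$ is the number of free parameters in the conditional table of $t$. This is the usual BIC score with the terms for **K** deleted. By (M1), it involves only observed variables.

**Theorem 3:** Let $G$ be a DAG on $\mathbf O\cup\mathbf U$, without selection, with module $\mathbf K=\mathbf R\cup\mathbf U$. Let each observed variable have a finite number of values, at least two, and let the data come from a positive density generated by and faithful to $G$. With probability tending to one, every minimizer of Score among the DAGs on $\mathbf O\cup\mathbf U$ that share **K** with $G$ has the same adjacencies and unshielded colliders as $G$.

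Three examples show that the hypotheses of Theorem 1 cannot simply be dropped.

*Positivity.* In the stage example with $k=2$, take an independent fair bit for each of the six pairs of observed variables. Let each variable consist of the three bits of its pairs. This distribution has no conditional independence relations. The order $(1,2)$ generates it: five pairs are served by an edge or by $U$, and the bit $b$ of $\{X_1,Y_2\}$ is handled as follows. The vertex $Y_1$ uses $b+u \bmod 2$ as the bit of $\{Y_1,X_2\}$, where $u$ is a fresh bit from $U$, and $Y_2$ recovers $b$ from $X_2$ and $u$. By symmetry the order $(2,1)$ also generates it, although (ii) fails.

*Equal parents.* Adding $X_1\to Y_2$ to the DAG with order $(1,2)$ gives a DAG confusable with it, since neither entails a conditional independence and one is a subgraph of the other. But (i) fails.

*Condition (M3).* The same argument applies to adding $X\to X'$ to the DAG with edges $X\to Y\leftarrow U\to Y'\leftarrow X'$ and $Y\to S\leftarrow Y'$, where $\mathbf K=\{U,Y,Y'\}$.

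When there are hidden variables outside **U**, we do not claim that two DAGs satisfying (i) are directly confusable. They are linked through a third DAG, which is enough to determine the identifiable features.

## Appendix

Equalities between densities hold almost everywhere. $\mathrm{An}(W)$ is the set of ancestors of $W$, including $W$, and $W$ is **ancestral** if $\mathrm{An}(W)=W$. A path between observed vertices $x$ and $y$ is **inducing** if every interior vertex in $\mathbf O\cup\mathbf S$ is a collider, and every collider is an ancestor of $\{x,y\}\cup\mathbf S$. We use the following known facts.

(F1) Sets $X$ and $Y$ are d-separated by $Z$ if and only if $Z$ separates them in the moral graph of $\mathrm{An}(X\cup Y\cup Z)$, and d-separation implies conditional independence (Lauritzen et al. 1990).

(F2) If no inducing path joins $x$ and $y$, they are d-separated by $Z\cup\mathbf S$ for some $Z\subseteq\mathbf O\setminus\{x,y\}$ (Spirtes and Richardson 1997, Lemma 5).

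(F3) For almost every linear Gaussian parametrization of a DAG, every conditional independence among its vertices is a d-separation (Spirtes et al. 1993).

Conditioning a Gaussian sink with linear predictor $m$ and error variance $\tau$ on the value 0 is the same as selecting with probability $\exp(-m^2/2\tau)$. So by (F3), $G$ generates a nonsingular Gaussian density over $\mathbf O\cup\mathbf U$ that is faithful when **U** is counted as observed. Call this a **faithful Gaussian** of $G$. By taking coefficients near 0 and error variances near 1, its covariance matrix can be made arbitrarily close to the identity.

A **layout** of $G$ is an order of all its vertices in which parents precede children and $\mathrm{An}(\mathbf S)$ is an initial segment. $\mathrm{Pre}(v)$ is the set of observed vertices before $v$. Every layout induces an order of **R** that agrees with $G$. Conversely, every such order is induced by a layout. By (M3) we may list $\mathrm{An}(\mathbf S)$, then the unlisted ancestors of $r_1$, then those of $r_2$, and so on, and finally the remaining vertices.

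By (M1) and (M2), the observed density factors as $p=aq$, where

$$q=\int\prod_{v\in\mathbf K}f_v\,d\mathbf U,\qquad a=\frac1{P(\mathbf S=1)}\int\prod_{v\notin\mathbf K}f_v\,d(\mathbf L\setminus\mathbf U),$$

and selection variables are evaluated at 1. If $p$ is positive, $a$ and $q$ are positive and finite almost everywhere.

Fix an admissible $\sigma$. Let $K_i$ consist of $r_1,\dots,r_i$ and the members of **U** that have a directed path to one of them with interior in **U**. All parents of $K_i$ lie in $K_i\cup B_i$. By admissibility, $r_i$ has no child in $K_i$. Let $q_i$ be the integral of $\prod_{v\in K_i}f_v$ over $K_i\cap\mathbf U$, with $q_0=1$. It is a function of $B_i$ and $r_i$.

No member of $K_i\setminus K_{i-1}$ has a child in $K_{i-1}$, and no member of $\mathbf K\setminus K_k$ has a child in $K_k$. Integrating out children before parents therefore gives

$$\int q_i\,dr_i=q_{i-1},\qquad q_k=q. \tag{1}$$

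Suppose $A\supseteq\mathbf S$ is ancestral, $A\cap\mathbf K=K_i$, and $B_i\cup\{r_i\}\subseteq W\subseteq A\cap\mathbf O$. Then

$$p(W)=\alpha\,q_i,\qquad \alpha=\frac1{P(\mathbf S=1)}\int\prod_{v\in A\setminus\mathbf K}f_v, \tag{2}$$

where the integral is over $A\setminus(\mathbf K\cup W\cup\mathbf S)$. This holds because no factor of $\alpha$ involves **U**, and no factor of $q_i$ involves a variable integrated in $\alpha$.

Finally, put $q_\sigma=\prod_i p(r_i\mid B_i)$. It is determined by $p$, $\sigma$ and the inputs.

**Lemma 1:** Let a layout of $G$ induce $\sigma$. Then $r_i$ is d-separated from $\mathrm{Pre}(r_i)\setminus B_i$ by $B_i\cup\mathbf S$. For every parametrization with positive $p$, we have $q_\sigma=q$.

Proof. Let $W=\mathrm{Pre}(r_i)\cup\{r_i\}$ and $A=\mathrm{An}(W\cup\mathbf S)$. No vertex of $A$ follows $r_i$, so $A\cap\mathbf O=W$ and $r_i$ has no child in $A$. A directed path can leave **U** only by entering **R**, so $A\cap\mathbf K=K_i$. Also $B_i\subseteq\mathrm{Pre}(r_i)$. Hence (2) applies, with $\alpha$ not depending on $r_i$. By (1),

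$$p(r_i\mid\mathrm{Pre}(r_i))=q_i/q_{i-1}.$$

The right side involves only $r_i$ and $B_i$, so it equals $p(r_i\mid B_i)$. Multiplying over $i$ gives $q_\sigma=q$. Applying the same identity to a faithful Gaussian gives the d-separation. ∴

**Lemma 2:** Let $G_1$ and $G_2$ share **K**. Suppose that parametrizations of them give the same positive density, $p=a^{(1)}q^{(1)}=a^{(2)}q^{(2)}$. Then $q^{(1)}=q^{(2)}$ and $a^{(1)}=a^{(2)}$.

Proof. In the parametrization of $G_1$, replace the state spaces of **U** and the conditional densities of **K** by those used for $G_2$. The result is a parametrization of $G_1$, because **K** has the same parents in both DAGs, and every edge into or out of **K** starts at an observed vertex. By (M3), the probability of selection is unchanged. So $g=a^{(1)}q^{(2)}$ is a probability density. Likewise $h=a^{(2)}q^{(1)}$ is one. Since $gh=p^2$,

$$\int(\sqrt g-\sqrt h)^2=1+1-2\int p=0 .$$

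Hence $g=h=p$, and positivity lets us cancel. ∴

**Lemma 3:** Let $p=aq$ be positive, generated by $G$ and faithful to $G$. If $\sigma$ is admissible and $q_\sigma=q$, then $\sigma$ agrees with $G$.

Proof. Integrate $q_\sigma=q$ over $r_k,r_{k-1},\dots$ in turn. By (1), this gives $\prod_{j\le i}p(r_j\mid B_j)=q_i$, and so $p(r_i\mid B_i)=q_i/q_{i-1}$ for every $i$.

Suppose that $\sigma$ does not agree with $G$. Take the largest $i$ such that $r_i$ is an ancestor of some $r_j$ with $j<i$. Put

$$A=\mathrm{An}(\{r_1,\dots,r_i\}\cup\mathbf S),\qquad W=B_i\cup\{r_i\}.$$

By the choice of $i$ and (M3), $A\cap\mathbf R=\{r_1,\dots,r_i\}$, and hence $A\cap\mathbf K=K_i$. Comparing (2) with $p(W)=p(B_i)\,q_i/q_{i-1}$ gives $\alpha=p(B_i)/q_{i-1}$. So $\alpha$ does not depend on $r_i$.

Form $G^*$ from the subgraph on $A$ by adding a parentless vertex $r^*$, and making every edge out of $r_i$ start at $r^*$ instead. All these edges end outside **K**. Give $r^*$ any density on the state space of $r_i$, and keep the other conditional densities. In $G^*$, count $W$ as observed, **S** as selected and the rest as latent. By (M3) the probability of selection is unchanged. The only effect on (2) is to average $\alpha$ over its argument $r_i$, which leaves it as it was. So $G^*$ generates $p(W)$.

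Take a directed path in $G$ from $r_i$ to $r_j$, and let $t$ be its first vertex in $W$ after $r_i$. The second vertex of the path is outside **K**. When the path first re-enters **K**, it does so from a parent of $K_i$ outside **K**, and that parent is in $B_i$. Hence $t\notin\mathbf K$. The segment from $r_i$ to $t$ d-connects them in $G$ given $Z\cup\mathbf S$, for every $Z\subseteq W\setminus\{r_i,t\}$. By faithfulness, they are dependent in $p$ given every such $Z$. By (F1) and (F2), $G^*$ has an inducing path between $r_i$ and $t$.

Follow this inducing path from $r_i$. Let $w$ be its first vertex outside **K**, and let $v\in K_i$ be the preceding vertex. Suppose the edge is $v\to w$. Then $v\in\mathbf R$ by (M1), and $v\ne r_i$ because $r_i$ is childless in $G^*$. So $v$ is an interior non-collider in $W$, which is impossible.

The edge is therefore $w\to v$, and so $w\in B_i$. Since $w$ cannot be an interior non-collider, $w=t$. Thus all the other vertices of the path are in **K**, and the path is out of $t$.

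Now follow the path from $t$ to its first collider, or to $r_i$ if there is none. The vertex reached is in **K**, is a proper descendant of $t$, and is an ancestor of $r_i$, of $t$ or of **S**. These relations also hold in $G$, where $r_i$ is an ancestor of $t$. The first two cases give a directed cycle, and the third contradicts (M3). ∴

In the next two lemmas, $G$ and $G'$ share **K**, and primes refer to $G'$.

**Lemma 4:** Let a layout of $G'$ induce an order $\sigma$ that agrees with $G$. Let $g$ be the density of $\mathbf O\cup\mathbf U$ given $\mathbf S=1$ under a parametrization of $G$. Suppose that $g(\mathbf O)$ is positive, and that each $r_i$ is independent of $\mathrm{Pre}'(r_i)\setminus B_i$ given $B_i$. Then

$$g=\prod_{t\in\mathbf T}g(t\mid\mathrm{Pre}'(t))\prod_{v\in\mathbf K}f_v. \tag{3}$$

Proof. We have $g=a\prod_{v\in\mathbf K}f_v$ and $g(\mathbf O)=aq$. The chain rule along the layout of $G'$, with the assumed independence relations, gives $g(\mathbf O)=q_\sigma\prod_t g(t\mid\mathrm{Pre}'(t))$. By Lemma 1 applied to $G$, $q_\sigma=q$. Hence $a=\prod_t g(t\mid\mathrm{Pre}'(t))$. ∴

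**Lemma 5:** Suppose that $G$ and $G'$ satisfy condition (ii) of Theorem 1. Let $X,Y,Z$ be disjoint subsets of $\mathbf O\cup\mathbf U$. If $Z\cup\mathbf S'$ d-separates $X$ from $Y$ in $G'$, then $Z\cup\mathbf S$ d-separates them in $G$.

Proof. Let $g$ be a faithful Gaussian of $G$. It suffices to show that $X$ and $Y$ are independent given $Z$ in $g$. By (ii), $g$ satisfies every relation over **O** that $G'$ entails.

Let $A=\mathrm{An}'(X\cup Y\cup Z\cup\mathbf S')$. By (F1), $A\setminus(Z\cup\mathbf S')$ splits into sets $X^+\supseteq X$ and $Y^+\supseteq Y$ with no edge between them in the moral graph of $A$. Call a function **one-sided** if its arguments all lie in $X^+\cup Z$, or all lie in $Y^+\cup Z$.

Choose a layout of $G'$ in which $A$ is an initial segment. Its order on **R** agrees with $G$ by (ii). Lemma 1 for $G'$ supplies the independence relations required by Lemma 4, so (3) holds. Every factor of (3) is a conditional density of a vertex given earlier ones. So the density of $A\cap(\mathbf O\cup\mathbf U)$ is the product of the factors of the vertices in $A$. We show that it is a product of one-sided functions, which gives the independence. There are three cases.

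First, let $v\in A\cap\mathbf K$. Then $f_v$ is one-sided, because $v$ and its parents are pairwise adjacent in the moral graph.

Second, let $O_0=\mathrm{An}'(\mathbf S')\cap\mathbf O$. This set lies in **T** and comes first among the observed vertices, so its factors multiply to $g(O_0)$. The moral graph of $\mathrm{An}'(\mathbf S')$ is a subgraph of that of $A$, and contains no member of **U**. In it, $(Z\cap O_0)\cup\mathbf S'$ separates $X^+\cap O_0$ from $Y^+\cap O_0$. This is a d-separation over **O**, so the corresponding independence holds in $g$. Hence $g(O_0)$ is a product of two one-sided functions.

Third, let $t\in(A\cap\mathbf T)\setminus O_0$. Work in the moral graph of the initial segment ending at $t$, in which the neighbors of $t$ are its parents. Let $C$ be the connected component of $t$ in the subgraph on $t$ and the members of $\mathbf L'\setminus\mathbf U$. A neighbor of a member of **U** is in **K** or has a child in **K** within the segment. Neither $t$ nor, by (M2), any other member of $C$ is of this kind. So the neighbors of $C$ are observed or selection variables.

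Let $D$ be the set of observed neighbors of $C$. Then $D\cup\mathbf S'$ d-separates $t$ from $\mathrm{Pre}'(t)\setminus D$, so the factor of $t$ is $g(t\mid D)$. Since $t$ and its parents are pairwise adjacent and $C\cap Z\subseteq\{t\}$, the set $(C\cup\mathrm{Pa}'(t))\setminus Z$ is empty or connected. It avoids $\mathbf S'$, so it lies within $X^+$ or within $Y^+$. Every member of $(\{t\}\cup D)\setminus Z$ belongs to this set or is adjacent to it. Hence $g(t\mid D)$ is one-sided. ∴

For the converse we use maximal ancestral graphs (Richardson and Spirtes 2002, Sections 4, 6 and 8). The maximal ancestral graph $M$ of a DAG joins two observed vertices when an inducing path does. An edge has a tail at $x$ if $x$ is an ancestor of the other endpoint or of **S**, and an arrowhead otherwise. If it has an arrowhead at $x$, there is an inducing path between its endpoints that is into $x$ (Spirtes and Richardson 1997, Lemma 14).

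The **canonical DAG** of $M$ keeps the directed edges, replaces each bidirected edge by a latent common parent, and replaces each undirected edge by a selected common child. It is conditional independence equivalent to the original DAG. Vertices on undirected edges of $M$ meet no arrowheads.

Every centered nonsingular Gaussian satisfying the relations entailed by $M$ has the following form. The vertices that meet no arrowhead have an inverse covariance matrix $\Lambda$ whose off-diagonal entries vanish except on undirected edges. Each other vertex is a linear function of its parents plus an error. The errors are independent of the first group, and their covariance matrix $\Omega$ has off-diagonal entries that vanish except on bidirected edges. The errors are the residuals of regression on the parents, so $\Lambda$ and $\Omega$ depend continuously on the covariance matrix.

**Lemma 6:** If $G_1$ and $G_2$ share **K** and satisfy (i), there is a DAG $G_0$ that shares **K** with them and is confusable with each, whether or not **U** is counted as observed.

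Proof. Count **U** as observed. Let $M$ be the maximal ancestral graph of $G_1$, and $G_0$ its canonical DAG. All three DAGs entail the same relations over $\mathbf O\cup\mathbf U$.

All parents of a vertex $v\in\mathbf K$ are now observed, so an inducing path into $v$ is a single edge. Together with (M3), this shows that the edges of $M$ into $v$ are exactly the directed edges from its parents. No undirected edge meets $v$, since that would give a cycle or make $v$ an ancestor of **S**.

Suppose an inducing path out of $u\in\mathbf U$ had more than one edge. By (M1) and (M2) it would have the form $u\to c\leftarrow x$, with $c\in\mathbf K$ and $x$ the other endpoint. But $c$ is not an ancestor of $u$, $x$ or **S**. So $u$ has the same children in $M$ as in $G_1$. Finally, the only observed ancestors of selection variables in $G_0$ are the vertices on undirected edges of $M$. Hence $G_0$ shares **K**.

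For $j=1,2$, take a faithful Gaussian of $G_j$ so close to the identity that its matrices $\Lambda$ and $\Omega$ are strictly diagonally dominant. Such a matrix $(m_{xy})$ is a positive diagonal matrix plus one term $|m_{xy}|(e_x\pm e_y)(e_x\pm e_y)^{\mathsf T}$ for each edge, where $e_x$ is a coordinate vector and the sign is that of $m_{xy}$.

For $\Omega$, the diagonal part is supplied by independent errors, and each edge term by the latent parent of that edge. For $\Lambda$, the diagonal part is supplied by independent Gaussian roots, and each edge term by selecting with probability $\exp(-|m_{xy}|(x\pm y)^2/2)$. So $G_0$ generates this Gaussian. Both it and its margin over **O** are positive and faithful to $G_0$ and $G_j$. ∴

**Proof of Theorem 1.** Lemma 6 shows that (i) implies (iii). Lemma 5, applied in both directions, shows that (ii) implies (i).

Condition (ii) is transitive, so to derive it from (iii) it suffices to derive it for two confusable DAGs that share **K**. They have a common faithful density, so they are conditional independence equivalent over **O**. By Lemma 2, their parametrizations of that density have the same $q$. If $\sigma$ agrees with one of them, then $q_\sigma=q$ by Lemma 1, and $\sigma$ agrees with the other by Lemma 3. So their ancestor relations on **R** have the same linear extensions, and are equal.

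Suppose finally that there are no hidden variables outside **U**. Then (i) says that $G_1$ and $G_2$ have the same d-separations over all their vertices. So they generate the same densities over $\mathbf O\cup\mathbf U$ (Verma and Pearl 1990; Lauritzen et al. 1990), and hence over **O**. If they generate the same observed distributions, they entail the same relations over **O**, and the observed margin of a faithful Gaussian shows that they are confusable. We have already shown that this implies (i). ∴

**Proof of Theorem 2.** Let $\sigma$ be admissible and let $W=B_k\cup\{r_k\}$. Apply the chain rule along the increasing sets

$$B_1\subseteq B_1\cup\{r_1\}\subseteq B_2\subseteq\dots\subseteq W.$$

This gives $p(W)=a_\sigma q_\sigma$, where $a_\sigma$ collects the factors of the variables outside **R**. By (1), $q_i/q_{i-1}$ is a conditional density of $r_i$ given $B_i$. Substituting it for each $p(r_i\mid B_i)$ shows that $a_\sigma q$ is a probability density on $W$.

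Let $\rho$ be any order that agrees with $G$, so that $q=q_\rho$ by Lemma 1. The Kullback–Leibler divergence of $p(W)$ from $a_\sigma q$ is

$$E\log(q_\sigma/q)=\psi(\rho)-\psi(\sigma).$$

It is nonnegative, and is zero exactly when $q_\sigma=q$. By Lemmas 1 and 3, this holds exactly when $\sigma$ agrees with $G$. ∴

**Proof of Theorem 3.** For a candidate $G'$, fix a layout, inducing $\sigma$. With $I$ denoting conditional mutual information, put

$$\Phi(G')=\sum_{t\in\mathbf T}H(t\mid\mathrm{Pa}'(t)),$$

$$J(G')=\sum_{t\in\mathbf T}I\big(t;\mathrm{Pre}'(t)\mid\mathrm{Pa}'(t)\big)+\sum_i I\big(r_i;\mathrm{Pre}'(r_i)\mid B_i\big).$$

For every distribution over **O**, the chain rule gives

$$\Phi(G')=H(\mathbf O)+J(G')-\psi(\sigma). \tag{4}$$

Under the true distribution, $J(G)=0$ for every layout of $G$, by (F1) and Lemma 1. By Theorem 2, $\Phi(G')\ge\Phi(G)$, with equality only if $J(G')=0$ and $\sigma$ agrees with $G$. If the inequality is strict, the score of $G'$ exceeds that of $G$ with probability tending to one, by the law of large numbers.

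Suppose that equality holds. By faithfulness, the relations expressed by $J(G')=0$ are d-separations in $G$. So they hold in a faithful Gaussian $g$ of $G$, and by Lemma 4, $g$ factorizes according to $G'$. Hence every d-separation of $G'$ holds in $G$.

By Chickering (2002), $G'$ can then be reached from $G$ by adding edges and reversing covered edges. Such reversals preserve adjacencies, unshielded colliders and the number of parameters, while additions increase that number. For this count, let the members of **U** be binary. The tables of **K** contribute equally in both DAGs. So unless $G'$ has the same adjacencies and unshielded colliders as $G$, its penalty is larger by at least $\frac12\log N$.

Choose a layout of $G$ that induces the same $\sigma$, and apply (4) to the empirical distribution. The terms in $\psi$ cancel, leaving

$$N\big(\widehat\Phi(G')-\widehat\Phi(G)\big)=N\big(\widehat J(G')-\widehat J(G)\big)\ge-N\widehat J(G).$$

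Now $2N\widehat J(G)$ is a sum of likelihood ratio statistics for true conditional independence hypotheses, so it is bounded in probability. The difference in penalties therefore dominates. There are finitely many candidates, and the theorem follows. ∴
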